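# A Short Proof of the Relative-Error Guarantee for Double-Sided Least Squares Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—Luan and Zhao proved that the middle factor of a CUR decomposition can be computed to relative error $1+\epsilon$ from $3200\,d_1^2d_2^2\epsilon^{-2}$ sampled entries, where $d_1$ and $d_2$ count the selected columns and rows. We give a self-contained proof consisting of one variance computation, one use of Markov's inequality, and the factorization of a difference of squares. It needs no pseudoinverse, normal equations, singular value estimate, or union bound. For the same algorithm and sample size, the guaranteed success probability rises from $0.7$ to $0.99$. We also derive their bounds relative to the best rank-$k$ approximation from the same variance computation.**

***Index Terms*—CUR Decomposition, Least Squares, Leverage Scores, Sublinear Algorithm.**

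## I. Introduction

A CUR decomposition approximates a matrix $A$ by a product $CZR$, where $C$ holds $d_1$ columns of $A$ and $R$ holds $d_2$ of its rows. Once $C$ and $R$ are chosen, the best middle factor minimizes the Frobenius norm of $A-CXR$ over $X$. In general, finding it requires reading all of $A$.

Luan and Zhao [10] instead fit $X$ to a small weighted sample of entries. Their main theorem [10, Theorem 2] says that this loses at most a factor $1+\epsilon$, with a sample size independent of the dimensions of $A$. They vectorize the problem and then quote a regression theorem of Drineas, Mahoney, and Muthukrishnan [5], which carries all of the probabilistic work.

This paper gives a direct proof. To compare two residuals $r$ and $s$, we write

$$\|r\|^2-\|s\|^2=(r-s)^T(r+s).$$

The data $A$ cancel from the first factor, so that factor lies in the subspace for which the sampling probabilities were designed. The second factor lies in a fixed subspace with at most one more dimension. Sampling estimates an inner product well as soon as the probabilities suit *one* of its factors. A single variance bound therefore controls all such comparisons at once.

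The complete proof is in Section IV-B. Section IV-C proves the remaining approximation guarantees of [10], again without quoting any sampling theorem.

## II. Related Work

The regression theorem used in [10] is [5, Theorem 5]. Its proof combines three random events with a perturbation analysis of a pseudoinverse. The product form of leverage scores of a Kronecker product, which underlies the reduction, also appears in [3].

The simplest earlier proofs that we know use two conditions. The standard one is due to Sarlós [11] and Drineas, Mahoney, Muthukrishnan, and Sarlós [6], and Larsen and Kolda [9] give a full account. The first condition bounds the smallest singular value of the sampled basis. The second says that this basis stays nearly orthogonal to the optimal residual. They are combined through a union bound, the sampled normal equations, and the Pythagorean theorem. The first condition is usually obtained from a matrix Chernoff bound. At the sample size of [10] a variance bound would do, but the other steps remain.

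Closest in spirit to our proof are the affine embeddings of Clarkson and Woodruff [2]. The idea that sampling need only preserve *differences* of losses comes from that work and from Chen and Dereziński [1]. Gajjar et al. [7] recently treated constrained regression by arguing from the optimality of the sampled solution, as we do. The least squares arguments in [2], [7] still establish an embedding condition and a residual condition separately.

| Ingredient | [5], [10] | [6], [9], [11] | [2], [7] | Here |
|---|---|---|---|---|
| Random events to control | 3 | 2 | 2 | 1 |
| Separate singular value or embedding bound | yes | yes | yes | no |
| Expansion around an optimal residual | yes | yes | yes | no |
| Formula or equations for the sampled solution | yes | yes | no | no |

There is a well-known three-line proof for sketches that embed the span of the design matrix *and* the right-hand side [11], [8, Proposition 5.3]; see [12] for more on this enlarged space. That hypothesis fails for the present algorithm (Remark 1). Our argument recovers the brevity of that proof without it.

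Our variance bound is the matrix multiplication estimate of Drineas, Kannan, and Mahoney [4], which we reprove. In a suitable basis, the matrix to which we apply it has two blocks, corresponding to the two classical conditions. Our contribution is the observation that a difference of squares uses this matrix whole, so the blocks need not be separated, interpreted, and recombined.

## III. Notations

Throughout, $\|\cdot\|$ is the Frobenius norm, which on vectors is the Euclidean norm. Row $i$ of $M$ is $M_i$, except that $A_k$ denotes a best rank-$k$ approximation of $A$. A matrix is *orthonormal* if its columns are, and $M^+$ is the pseudoinverse of $M$. The vector $\operatorname{vec}M$ lists the entries of $M$ row by row, so that

$$\operatorname{vec}(UXV^T)=(U\otimes V)\operatorname{vec}X. \tag{1}$$

Given independent draws $\ell_1,\dots,\ell_c$ from a distribution $p$ on $\{1,\dots,L\}$, the *weight matrix* of the sample is the diagonal matrix

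$$D=\frac1c\sum_{t=1}^c\frac{e_{\ell_t}e_{\ell_t}^T}{p_{\ell_t}}, \tag{2}$$

where $e_1,\dots,e_L$ are the standard basis vectors.

## IV. Theoretical Results

We first recall the algorithm and prove its guarantee. We then turn to rank-$k$ approximation and to running time.

### A. The Sampling Algorithm

Let $U$ and $V$ be orthonormal matrices, with at most $d_1$ and $d_2$ columns, whose ranges contain those of $C$ and $R^T$, respectively. In [10] they are the left singular vectors of $C$ and $R^T$. Let $d$ be the product of their numbers of columns, so that $1\le d\le d_1d_2$. We make no assumption on the ranks of $C$ and $R$.

**Algorithm 1** (Luan and Zhao [10]).

*Input:* $A\in\mathbb R^{m\times n}$, $C\in\mathbb R^{m\times d_1}$, $R\in\mathbb R^{d_2\times n}$, and $0<\epsilon<1$.

1. Set $c=\lceil 3200\,d_1^2d_2^2\epsilon^{-2}\rceil$.
2. Draw $c$ independent pairs $(i_t,j_t)$ from the distribution $p_{ij}=\|U_i\|^2\|V_j\|^2/d$.
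3. Return any $Z$ that minimizes, over $X\in\mathbb R^{d_1\times d_2}$,

$$\sum_{t=1}^c\frac{(A-CXR)_{i_tj_t}^2}{c\,p_{i_tj_t}}. \tag{3}$$

If $D$ is the weight matrix of this sample and $s=\operatorname{vec}(A-CXR)$, then the objective (3) equals $s^TDs$.

### B. Guarantee for Algorithm 1

The only preparation is a variance computation. Its hypothesis restricts $Q$ and places no condition on $N$.

**Lemma 1** (cf. [4]). *Let $D$ be as in (2). Let $Q$ and $N$ be fixed matrices with $L$ rows, and suppose that $\|Q_\ell\|^2\le\lambda p_\ell$ for every $\ell$. Then*

$$\mathbb E\,\|Q^T(I-D)N\|^2\le\frac{\lambda\|N\|^2}{c}.$$

*Proof.* The matrix $Q^TDN$ is the average of $c$ independent copies of $T=Q_\ell^TN_\ell/p_\ell$, where $\ell\sim p$. Since $Q_\ell=0$ whenever $p_\ell=0$, we have $\mathbb ET=Q^TN$. Summing the variances of the entries bounds the left side by

$$\frac{\mathbb E\|T\|^2}{c}=\frac1c\sum_{\ell:\,p_\ell>0}\frac{\|Q_\ell\|^2\|N_\ell\|^2}{p_\ell}\le\frac{\lambda\|N\|^2}{c}.\qquad\square$$

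The next statement is [10, Theorem 2], with $0.99$ in place of $0.7$.

**Theorem 2.** *For any $A$, $C$, $R$ and $0<\epsilon<1$, the output of Algorithm 1 satisfies, with probability at least $0.99$,*

$$\|A-CZR\|\le(1+\epsilon)\min_X\|A-CXR\|.$$

*Proof.* The matrix $Q=U\otimes V$ is orthonormal, and its row $(i,j)$ has squared norm $d\,p_{ij}$. By (1), its range contains every $\operatorname{vec}(CXR)$. Let $N$ be an orthonormal basis for the span of $\operatorname{vec}A$ and the columns of $Q$, and put

$$\eta=\|Q^T(I-D)N\|.$$

Lemma 1 gives $\mathbb E\eta^2\le d(d+1)/c\le\epsilon^2/1600$. By Markov's inequality, $\eta\le\epsilon/3$ except with probability at most $9/1600<0.01$.

Let $r=\operatorname{vec}(A-CZR)$, and let $s=\operatorname{vec}(A-CXR)$ for any $X$. Then $r-s=Qx$ and $r+s=Ny$ for some vectors $x$ and $y$, each of norm at most $\|r\|+\|s\|$. The choice of $Z$ gives $r^TDr\le s^TDs$. As $D$ is symmetric,

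$$
\begin{aligned}
\|r\|^2-\|s\|^2&\le(r-s)^T(I-D)(r+s)\\
&=x^TQ^T(I-D)Ny\;\le\;\eta\,(\|r\|+\|s\|)^2.
\end{aligned}\tag{4}
$$

Hence $\|r\|-\|s\|\le\eta(\|r\|+\|s\|)$. When $\eta\le\epsilon/3$, this gives

$$\|r\|\le\frac{3+\epsilon}{3-\epsilon}\,\|s\|\le(1+\epsilon)\|s\|.\qquad\square$$

**Remark 1.** The sample need not preserve the individual losses. Take $C=R^T=e_1\in\mathbb R^2$ and $A=e_2e_2^T$. Only the entry $(1,1)$ is ever drawn, so $X=0$ has sampled loss $0$ and true loss $1$, however large $c$ is. Thus $N^T(I-D)N$ need not be small. The factorization in (4) lets us replace its left factor by $Q^T$.

**Remark 2.** The proof uses nothing about $Z$ except $r^TDr\le s^TDs$. It therefore applies unchanged when both minimizations are restricted to an arbitrary set on which they are attained, such as the matrices of rank at most $k$ or the nonnegative matrices. Guarantees under arbitrary constraints were previously obtained in [2], [7].

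### C. Error Bound Relative to $\|A-A_k\|$

To compare $CZR$ with $A_k$, Luan and Zhao quote two further theorems of [5] on the quality of $C$ and $R$. We replace both by the following lemma, which is not needed for Theorem 2. Its proof is the classical normal equations argument [6], [11], run with a single error variable.

**Lemma 3.** *Let $Q\in\mathbb R^{L\times q}$ be orthonormal with $\|Q_\ell\|^2\le\lambda p_\ell$ for all $\ell$, and let $D$ be as in (2). Let $B$ be a fixed matrix with $L$ rows, and put $\tau=\|B-QQ^TB\|$.*

*(i) There is a random variable $\eta\ge0$ with $\mathbb E\eta^2\le\lambda(q+1)/c$ such that every minimizer $Y$ of $\|D^{1/2}(B-QY)\|$ satisfies*

$$\|Q^TB-Y\|\le\eta\,\|B-QY\|.$$

*(ii) Let $0<\epsilon\le1$, $c_0=3^2\cdot3200$, and $c\ge c_0\lambda q\epsilon^{-2}$. Let $\Pi$ be the orthogonal projector onto the span of the sampled rows of $B$. Except with probability at most $1/900$,*

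$$\|QQ^TB(I-\Pi)\|\le\epsilon\tau/3.$$

*Proof.* (i) Write $B-QQ^TB=\tau F$, taking $F=0$ if $\tau=0$. Put $\Delta=Q^T(I-D)$ and $\eta=\|\Delta\,[Q,F]\|$. Lemma 1 gives the bound on $\mathbb E\eta^2$.

Let $H=Q^TB-Y$ and $E=B-QY=QH+\tau F$. Then $Q^TE=H$ and $\|E\|^2=\|H\|^2+\tau^2$. The normal equations $Q^TDE=0$ give $H=\Delta E$. By Cauchy–Schwarz,

$$\|H\|\le\|\Delta Q\|\,\|H\|+\|\Delta F\|\,\tau\le\eta\|E\|.$$

(ii) By Markov's inequality, $\eta\le\epsilon/4$ except with probability at most $32/c_0=1/900$. In that case $\|H\|\le\frac\epsilon4(\|H\|+\tau)$, so $\|H\|\le\epsilon\tau/3$. Choose the minimizer $Y=(D^{1/2}Q)^+D^{1/2}B$. Its rows are combinations of sampled rows of $B$, so $Y(I-\Pi)=0$. Therefore $\|QQ^TB(I-\Pi)\|=\|H(I-\Pi)\|\le\|H\|$. $\square$

The *leverage distribution* of an orthonormal matrix $Q$ with $q$ columns is $p_\ell=\|Q_\ell\|^2/q$. Let $U^{(k)}$ and $V^{(k)}$ hold the top $k$ left and right singular vectors of $A$. The row leverage scores in [10, Theorem 3] can be read as those of $C$, as in the result of [5] cited in its proof, or as those of $U^{(k)}$, as in the definitions preceding it. We prove the theorem under both readings.

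**Theorem 4.** *Let $1\le k\le\min(m,n)$ and $0<\epsilon\le1$. Form $C$ from $d_1\ge c_0k^2\epsilon^{-2}$ columns of $A$, drawn independently from the leverage distribution of $V^{(k)}$. Form $R$ from $d_2\ge c_0d_1^2\epsilon^{-2}$ rows of $A$, drawn independently from the leverage distribution of either*

*(a) an orthonormal basis of the range of $C$ (use any distribution if $C=0$), or*

*(b) the matrix $U^{(k)}$.*

*Let $Z$ be the output of Algorithm 1 with accuracy $\epsilon/8$. Then, with probability at least $0.99$,*

$$\|A-CZR\|\le(1+\epsilon)\|A-A_k\|.$$

*Proof.* Put $\rho=\|A-A_k\|$, $\gamma=\epsilon/3$, $P=CC^+$, and $\Pi=R^+R$. We use Lemma 3(ii) twice and Theorem 2 once, each time conditionally on the earlier samples. The total failure probability is at most $2/900+9/1600<0.01$.

Applying Lemma 3(ii) with $B=A^T$, $Q=V^{(k)}$, and $\lambda=q=k$ gives

$$\|(I-P)A_k\|\le\gamma\rho. \tag{5}$$

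In particular, $\|A-PA\|\le(1+\gamma)\rho$.

In case (a), apply the lemma to $B=A$ and the basis of the range of $C$, with $\lambda=q\le d_1$. It gives $\|PA(I-\Pi)\|\le\gamma\|A-PA\|$, which is trivially true if $C=0$. Hence

$$\|A-PA\Pi\|\le(1+\gamma)\|A-PA\|\le(1+\gamma)^2\rho.$$

In case (b), apply it to $B=A$ and $Q=U^{(k)}$, with $\lambda=q=k\le d_1$. It gives $\|A_k(I-\Pi)\|\le\gamma\rho$. Hence

$$\|A-PA_k\Pi\|\le\rho+\|(I-P)A_k\|+\|PA_k(I-\Pi)\|\le(1+2\gamma)\rho\le(1+\gamma)^2\rho.$$

Both $PA\Pi$ and $PA_k\Pi$ have the form $CXR$. In either case, Theorem 2 yields

$$\|A-CZR\|\le(1+\epsilon/8)(1+\epsilon/3)^2\rho\le(1+\epsilon)\rho.$$

The last step holds because $(1+\epsilon/8)(1+\epsilon/3)^2$ is convex on $[0,1]$ and equals $1+\epsilon$ at both endpoints. $\square$

The low-coherence guarantee [10, Corollary 3.1] follows in the same way.

**Corollary 4.1.** *Suppose that $\|V^{(k)}_j\|^2\le\beta k/n$ for all $j$, as holds when $A$ has rank-$k$ coherence $\beta$. Then Theorem 4 remains true when $C$ consists of $d_1\ge c_0\beta k^2\epsilon^{-2}$ columns drawn uniformly with replacement.*

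*Proof.* Obtain (5) from Lemma 3(ii) with $p_j=1/n$ and $\lambda=\beta k$. Necessarily $\beta\ge1$, and the rest of the proof is unchanged. $\square$

**Remark 3.** Case (b) needs only $d_2\ge c_0k^2\epsilon^{-2}$. If $\|U^{(k)}_i\|^2\le\beta k/m$ for all $i$, then $c_0\beta k^2\epsilon^{-2}$ uniformly drawn rows serve equally well. Independent uniform sampling of rows and columns of a low-coherence matrix thus achieves the factor $1+\epsilon$, where [10, Remark 2] states $2+\epsilon$.

### D. Algorithm Complexity

Computing $U$ and $V$ takes $O(md_1^2+nd_2^2)$ operations. The two indices of each pair can be drawn separately, and solving (3) takes $O(c\,d_1^2d_2^2)$ operations [10].

Lemma 3(i) shows that $c$ can be reduced. Take $B=\operatorname{vec}A$, and let $Q$ be an orthonormal basis of the space of all $\operatorname{vec}(CXR)$, which we may assume is nonzero. Then $Q=(U\otimes V)O$ for an orthonormal $O$, so the lemma applies with $\lambda=d$ and $q\le d$. Its $\tau$ is the optimal error, and the Pythagorean theorem gives

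$$\|A-CZR\|^2\le\tau^2+\eta^2\|A-CZR\|^2.$$

If $c\ge2d(d+1)/(\delta\epsilon)$, then $\eta^2\le\epsilon/2$ with probability at least $1-\delta$, and in that case $\|A-CZR\|^2\le(1+\epsilon)\tau^2$. So $\lceil7d(d+1)/\epsilon\rceil$ samples suffice for success probability $0.7$, at total cost

$$O(md_1^2+nd_2^2+d_1^4d_2^4\epsilon^{-1}).$$

Matrix concentration is known to give the smaller sample size $O(d\log d+d/\epsilon)$ [9], [13]. The theorem of [10] does not require that refinement, and our argument does not recover it.

## V. Conclusion

The guarantee of Luan and Zhao follows from the variance of one sampled matrix product and the inequality (4). The proof covers rank-deficient factors, non-unique minimizers, and constraints on the middle factor without additional cases. The same variance bound yields their rank-$k$ and low-coherence guarantees with probability at least $0.99$.
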